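# The structure-coefficient theorem fails on graphs when large population size precedes weak selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Population structure can change which of two strategies is favored by selection. If the weak-selection limit is taken before the large-population limit (the $wN$ limit), this effect is captured to first order by a single number, the structure coefficient. Sample and Allen showed that in a well-mixed population the opposite order (the $Nw$ limit) generically selects the same strategy. We show that on graphs the $Nw$ limit need not have a structure coefficient at all. For death-birth updating and coexistence games, we derive the $Nw$ condition, outside borderline cases, on graphs in which a largest clique is joined to other cliques by long paths. The condition is nonlinear in the payoffs already on an unweighted barbell. For every $r$, there are $r$ games whose winners can be assigned arbitrarily by choosing a sequence of unweighted graphs. Hence no polynomial rule with finitely many coefficients describes the $Nw$ limit. If self-loops are allowed, the winner can change at any prescribed finite set of points along certain lines of coexistence games, although the first-order condition is constant along these lines on every graph.

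## 1 Introduction

Evolutionary game theory asks which behaviors spread when reproductive success depends on interactions with others. For two strategies $A$ and $B$, with payoffs $a,b,c,d$, one says that $A$ is favored over $B$ if their fixation probabilities satisfy $\rho_A>\rho_B$. The structure-coefficient theorem (Tarnita et al. 2009) states that, under weak selection, this condition takes the form
$$\sigma a+b>c+\sigma d, \tag{1}$$
where $\sigma$ depends on the population structure but not on the game. The coefficient can now be computed for arbitrary graphs and for more general structures (Allen et al. 2017; McAvoy and Wakeley 2022).

The theorem sends the selection strength $w$ to zero at fixed population size $N$, so it belongs to the $wN$ limit. For a large population under small but fixed selection, the $Nw$ limit is the relevant one. These limits were named by Jeong et al. (2014) and defined formally by Sample and Allen (2017).

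In the classical examples, Eq. (1) survives the exchange of limits. Borderline games aside, both orders give $\sigma=1$ for the Moran process (Sample and Allen 2017) and $\sigma=3$ for death-birth updating on the cycle (Jeong et al. 2014). Linear conditions also arise on lattices of dimension at least three when $Nw$ is large (Durrett 2014; Cox and Durrett 2016). Sample and Allen raised the question of whether the $Nw$ limit is tractable on general graphs, or at least on some classes of them.

Here we solve the $Nw$ limit for generic coexistence games on a class of graphs assembled from the first two examples, cliques and paths. The solution shows that the order-independence found by Sample and Allen does not extend to graphs. It cannot be repaired by allowing a different $\sigma$ in the $Nw$ limit, or by allowing any finite number of coefficients in a polynomial rule. Table 1 summarizes the comparison.

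**Table 1.** The condition $\rho_A>\rho_B$ under death-birth updating.

| | $wN$ limit, to first order | $Nw$ limit |
|---|---|---|
| Form of the condition | linear in $a-d$ and $b-c$ | nonlinear on an unweighted barbell |
| Coefficients needed for all unweighted graphs | one | no finite number suffices in a polynomial rule |
| Changes of winner with $a-d$ and $b-c$ fixed | none | any finite number, if loops are allowed and $(a-d)(3a+b-c-3d)<0$ |

Sections 2 and 3 give the model and the two limits. Section 4 explains the mechanism on a barbell. Section 5 recalls the $wN$ condition, proves a large-population theorem at fixed $w$, and deduces the conditions for success in the $Nw$ limit.

## 2 Model

Individuals of types $A$ and $B$ occupy the $N$ vertices of a connected graph with symmetric weights $e_{xy}\ge0$. The graph is *unweighted* if it has no loops and all edges have weight 1. The payoff matrix is
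$$\begin{array}{c|cc} & A & B\\ \hline A & a & b\\ B & c & d\end{array}$$
The payoff $\pi_x$ of vertex $x$ is the weighted average of its payoffs against its neighbors. Its fitness is $1+w\pi_x$.

We use death-birth updating in continuous time. Each vertex $x$ is updated at rate 1, and it then copies the type of $y$ with probability proportional to $e_{xy}(1+w\pi_y)$. The fixation probabilities $\rho_A$ and $\rho_B$ refer to one mutant placed at a uniformly random vertex.

A *coexistence game* has $b>d$ and $c>a$, as in the snowdrift and hawk-dove games. For such a game, put
$$P=\frac{(b-d)^2}{2(b+c-a-d)},\qquad Q=\frac{(c-a)^2}{2(b+c-a-d)}. \tag{2}$$
Then $P-Q=(a+b-c-d)/2$.

An *archipelago* is a sequence of graphs $G_n$ specified by numbers $s_0\ge s_i>0$, $\ell_i>0$ and $\lambda_i\ge0$, for $i=1,\dots,m$. The graph $G_n$ has the following parts.

- The *hub* is a clique on $\lfloor s_0n\rfloor$ vertices.
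- *Island* $i$ is a clique on $\lfloor s_in\rfloor$ vertices.
- *Corridor* $i$ is a path with vertices $1,\dots,\lfloor \ell_in\rfloor$, each carrying a loop of weight $\lambda_i$. Its first vertex is joined to one hub vertex, and its last vertex to one vertex of island $i$.

Different corridors attach to different hub vertices, and all edges other than loops have weight 1. Corridor $i$ and island $i$ form *arm* $i$. The archipelago is unweighted when every $\lambda_i=0$.

The first-order advantage of $A$ in corridor $i$ will turn out to be
$$\tau_i=\frac{(2\lambda_i^2+4\lambda_i+3)(a-d)+(1+2\lambda_i)(b-c)}{(2+\lambda_i)^2}. \tag{3}$$
For $\lambda_i=0$ this is $(3a+b-c-3d)/4$, as on the cycle (Ohtsuki and Nowak 2006). If $\tau_i>0$, we call corridor $i$ and arm $i$ *open* to $A$ and *closed* to $B$. If $\tau_i<0$, the roles are reversed.

## 3 Limit Definitions

We apply the definitions of Sample and Allen (2017) to a graph sequence $G_n$ whose size tends to infinity.

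**Definition 1.** A statement holds *in the $wN$ limit* if, for every sufficiently large $n$, there is $w^*>0$ such that it holds on $G_n$ for all $0<w<w^*$.

**Definition 2.** A statement holds *in the $Nw$ limit* if, for every sufficiently small $w>0$, there is $n^*$ such that it holds on $G_n$ for all $n\ge n^*$.

## 4 Example: A Barbell

Join cliques of sizes $3n$ and $n$ by an unweighted path of $5n$ vertices. Consider the games
$$\begin{pmatrix}0&3\\1&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&4\\2&1\end{pmatrix}.$$
Both have $a-d=-1$ and $b-c=2$, so Eq. (1) treats them alike for every $\sigma$. In both, the corridor has $\tau=-1/4$ and is closed to $A$.

The following informal account is justified by Corollary 10. The two types coexist for an exponentially long time, and the winner is the type that is harder to eliminate. We measure the exponents in units of $wn$.

Type $B$ moves freely through the graph. It must therefore be removed from both cliques and the corridor at once, at cost $4Q+5/4$. Type $A$ is removed from the hub at cost $3P$. The island protects $A$ only if $A$ tends to cross the corridor before dying out there, which adds $\max(P-5/4,0)$.

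In the first game $(P,Q)=(2/3,1/6)$. Eliminating $A$ costs $2$ and eliminating $B$ costs $23/12$, so $A$ is favored in the $Nw$ limit. In the second game $(P,Q)=(9/10,2/5)$. The costs are $2.7$ and $2.85$, so $B$ is favored. Both conclusions persist under small changes of the payoffs. This barbell therefore has no structure coefficient in the $Nw$ limit.

## 5 Results

### 5.1 $wN$ Limit

For comparison, we record the part of the structure-coefficient theorem that we need.

**Proposition 1** (Tarnita et al. 2009). *For each graph there are constants $k_1,k_2$ such that, for every game,*
$$\rho_A-\rho_B=w\,[k_1(a-d)+k_2(b-c)]+O(w^2).$$

*Proof.* The difference is a smooth function of $(wa,wb,wc,wd)$ near the origin. It changes sign under $(a,b,c,d)\mapsto(d,c,b,a)$. Hence its constant term vanishes and its linear term has the stated form. ∎

### 5.2 $Nw$ Limit

We first let $n\to\infty$ at fixed $w$. Fix an archipelago and a coexistence game with all $\tau_i\ne0$. Define
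$$f_A(y)=1+w(ay+b(1-y)),\qquad f_B(y)=1+w(cy+d(1-y)),\qquad g=\ln(f_A/f_B).$$
The function $g$ is positive below $y^*=(b-d)/(b+c-a-d)$ and negative above it. Set
$$P_w=\int_0^{y^*}g=wP+O(w^2),\qquad Q_w=-\int_{y^*}^1 g=wQ+O(w^2). \tag{4}$$

Next consider a boundary $AAA\,|\,BBB$ in a corridor with loop weight $\lambda$. The two vertices at the boundary have fitnesses
$$F_A=1+w\frac{(1+\lambda)a+b}{2+\lambda},\qquad F_B=1+w\frac{c+(1+\lambda)d}{2+\lambda}.$$
Types $A$ and $B$ advance by one vertex at rates
$$p_A=\frac{F_A}{F_A+\lambda F_B+1+wd},\qquad p_B=\frac{F_B}{F_B+\lambda F_A+1+wa}.$$
Expanding in $w$ gives, for corridor $i$,
$$\tau_{i,w}:=\ln(p_A/p_B)=w\tau_i+O(w^2). \tag{5}$$

Write $x_+=\max(x,0)$, $\mu_i=s_iP_w$ and $\beta_i=\ell_i|\tau_{i,w}|$. Define
$$H_A=\mu_0+\sum_{i\text{ open to }A}(\mu_i+\beta_i)+\sum_{i\text{ closed to }A}(\mu_i-\beta_i)_+ . \tag{6}$$
Define $H_B$ in the same way, with $B$ in place of $A$ and $Q_w$ in place of $P_w$.

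**Theorem 2.** *For every archipelago and every coexistence game with all $\tau_i\neq0$, the following holds for each sufficiently small $w>0$. If $H_A>H_B$, there is $\eta>0$ such that $\rho_A\ge e^{-o(n)}$ and $\rho_B\le e^{-\eta n}$ for large $n$. The same holds with $A$ and $B$ exchanged.*

For a single well-mixed population, exponents of this kind appear in Antal and Scheuring (2006), and $Q_w-P_w$ is the integral $I$ of Sample and Allen (2017). Adding two barriers and subtracting the cost of the link between them, as in Eq. (6), is the merging rule in the strong-disorder renormalization of the contact process (Hooyberghs et al. 2003). Comparing exponential exit rates is the standard approach to metastability (Freidlin and Wentzell 1998). The proof below does not rely on results from these works.

We begin with estimates for cliques and corridors. We then show that $A$ survives for a time of order $e^{H_An}$ and that absorption takes no longer than this. Every statement has a counterpart with the types exchanged.

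#### 5.2.1 Conventions

The generator of the process is $\mathcal L$, and $h=\lceil n^{2/3}\rceil$. Positive constants $C$ and $\eta$ do not depend on $n$ or on the state. We write $x\lesssim y$ if $x\le e^{o(n)}y$, uniformly over the initial states under consideration. An event is *negligible* if its probability is $O(e^{-Kn})$ for every $K$. Two devices are used repeatedly.

*Forcing.* The next update is a prescribed copying event along an edge with probability at least $\eta/n^2$. Thus any prescribed sequence of $O(h)$ copying events occurs within one time unit, with no other update intervening, with probability $\gtrsim1$.

*Repeated trials.* Suppose each trial succeeds with conditional probability $\gtrsim e^{-\alpha n}$. For fixed $\varepsilon>0$, the failure of $e^{(\alpha+\varepsilon)n-o(n)}$ consecutive trials is then negligible.

#### 5.2.2 Cliques

Consider the hub or an island, with $M=\lfloor s_in\rfloor$ vertices, of which $k$ have type $A$. Let $k^*=\lfloor y^*M\rfloor$.

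**Lemma 3.**

1. *For $\varepsilon\in(0,1)$ there is a function $\varphi(k)\ge1$ such that $\varphi\le C$ for $k\ge k^*$, $\mathcal L\varphi\le e^{o(n)}$ for $k>h$, and $\varphi\gtrsim e^{(1-\varepsilon)\mu_in}$ for $k\le h$.*
2. *If $1\le k<k^*$, then with probability $\gtrsim1$ the count reaches $k^*$ within time $n$.*
3. *If $k<M$, then with probability $\gtrsim e^{-\mu_in}$ the clique becomes all $B$ within time $n$, before any adjacent corridor vertex is updated.*

*Proof.* Let $y=k/M$ and $\bar f=yf_A+(1-y)f_B$. Fitnesses in the clique equal $f_A(y)$ or $f_B(y)$ up to $O(1/n)$, and at most $m$ edges leave the clique. So, whatever the outside state, $k$ rises and falls at rates
$$q_+=(M-k)\frac{kf_A+O(1)}{M\bar f+O(1)},\qquad q_-=k\frac{(M-k)f_B+O(1)}{M\bar f+O(1)}.$$
For $h\le k\le M-h$ we have $q_+/q_-=e^{g(y)}+o(1)$ and $q_-\ge\eta h$. Given a continuous function $v$, put $V(k)=M\int_{y^*}^{k/M}v$. In this range of $k$,
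$$\mathcal Le^{V}=e^{V}q_-\big[(e^{v(y)}-1)(e^{g(y)}-e^{-v(y)})+o(1)\big]. \tag{7}$$

For part 1, take $v=-(1-\varepsilon)g_+$ and $\varphi=e^V$. The bounds on the values of $\varphi$ follow from Eq. (4). Fix $\delta>0$. For large $n$, Eq. (7) is negative when $k\ge h$ and $y\le y^*-\delta$. When $y>y^*-\delta$, we have $\mathcal L\varphi\le Cne^{C\delta n}$. Since $\delta$ is arbitrary, part 1 follows.

For part 2, force $k\ge2h$ and take $v=\varepsilon$ on the interval $h\le k\le k^*$.

For part 3, forcing suffices if $k\le h$. Otherwise force $k\le M-2h$ and take $v=-g_+-\varepsilon$ on the interval $h\le k\le M-h$. Condition also on the adjacent corridor vertices receiving no update for time $\sqrt n$. This event has probability $e^{-O(\sqrt n)}$, and Eq. (7) remains valid under the conditioning.

In both cases $\mathcal Le^V\ge\eta he^V$ on the interval. Let $V_-<V_+$ be the values of $V$ at its ends. The starting value satisfies $V_0\ge V_-+\varepsilon h$. Let $\pi$ be the probability of exiting at the end with value $V_+$ by time $\sqrt n$. Optional stopping for the submartingale $e^{V-\eta ht}$ gives
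$$e^{V_0}\le\pi e^{V_+}+e^{V_-}+e^{V_+-\eta h\sqrt n}.$$
Since $V_+-V_-=O(n)$ and $h\sqrt n\ge n^{7/6}$, we obtain $\pi\ge\frac12e^{V_--V_+}$ for large $n$.

The difference $V_+-V_-$ is at most $\varepsilon M$ in part 2, and at most $\mu_in+\varepsilon M$ in part 3. As $\varepsilon$ is arbitrary, both bounds follow. In part 3 we finish by forcing out the last $h$ individuals of type $A$. ∎

#### 5.2.3 Corridors

The cliques send both types into a corridor, so it may contain many boundaries. We control them by following a single *run*, meaning a maximal interval of corridor vertices of one type. A run can merge with another, but it cannot split. Each of its ends retreats by at most one vertex at a time.

Let corridor $i$ have $L$ vertices, and mark a run with right end $r$. Let $p$ and $q$ be the rates at which its type advances and retreats at a boundary $AAA\,|\,BBB$, so that $\{p,q\}=\{p_A,p_B\}$. The convex function
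$$\Lambda(\theta)=p(e^{-\theta}-1)+q(e^{\theta}-1)$$
vanishes at $0$ and at $\ln(p/q)$.

For $r\le L-3$, the *gap* is the number of consecutive corridor vertices of the other type following $r$. Put $\chi=0.3$ if the gap is 1 and $\chi=0.1$ if it is 2. Put $\chi=0$ if the gap is larger or if $r>L-3$. Define
$$Z=L-r-\chi\ \ge 0,$$
and define $Z'$ symmetrically for the left end.

**Lemma 4.** *There is $\theta_0>0$ such that, for all sufficiently small $w$, all $0<\theta\le\theta_0$, and every run of length at least 3,*
$$\mathcal Le^{\theta Z}\le\Lambda(\theta)e^{\theta Z}+C. \tag{8}$$
*If moreover $r\le L-4$, then*
$$\mathcal Le^{-\theta Z}\ge\Lambda(-\theta)e^{-\theta Z}. \tag{9}$$
*The mirror-image statements hold for $Z'$.*

*Proof.* If $r>L-4$, then $Z\le4$ before and after any update, and at most four vertices can change it. This gives Eq. (8). Now assume $r\le L-4$.

*Case 1: gap at least 3.* Vertex $r$ changes type at rate exactly $q$, which raises $Z$ by 1. Vertex $r+1$ changes type at rate exactly $p$, which lowers $Z$ by at least 1. No other update raises $Z$. Both inequalities follow.

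*Case 2: gap 1 or 2.* Let $\nu=1/(2+\lambda_i)$. The table lists all changes of type that affect $Z$, with their rates at $w=0$.

| Vertex | Gap 2: rate | Gap 2: change in $Z$ | Gap 1: rate | Gap 1: change in $Z$ |
|---|---|---|---|---|
| $r$ | $\nu$ | $1.1$ | $\nu$ | $1.2$ |
| $r+1$ | $\nu$ | $-1.2$ | $2\nu$ | $\le-1.7$ |
| $r+2$ | $\nu$ | $-0.2$ | $\le2\nu$ | $\le0.3$ |
| $r+3$ | $\le2\nu$ | $0.1$ | | |

For either sign of $\theta$, the quantity $(e^{\theta\Delta}-1)/\theta$ increases with $\Delta$. We may therefore bound $\theta^{-1}e^{-\theta Z}\mathcal Le^{\theta Z}$ from above using the listed changes. As $(w,\theta)\to(0,0)$, the bound tends to $-0.1\nu$ for gap 2 and to $-1.6\nu$ for gap 1. Meanwhile $\Lambda(\theta)/\theta\to0$. Hence
$$\theta^{-1}e^{-\theta Z}\mathcal Le^{\theta Z}\le\Lambda(\theta)/\theta$$
for all small $w$ and $|\theta|$, which gives both inequalities. ∎

From now on, $w$ is small enough that Lemma 4 applies, $|\tau_{i,w}|\le\theta_0$, and $\tau_{i,w}$ has the sign of $\tau_i$, for every $i$.

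**Lemma 5.** *Let $X$ be either type.*

1. *Suppose corridor $i$ is open to $X$ and contains an $X$-run of length at least $h$. With probability $\gtrsim1$, the run fills the corridor within time $2n^2$, and meanwhile neither end retreats more than $h/4$ from its initial position.*
2. *Suppose corridor $i$ is open to $X$, and let $\varepsilon\in(0,1)$. For a marked $X$-run there is a function $\varphi(Z,Z')\ge1$ such that $\varphi\le C$ when the run fills the corridor, $\mathcal L\varphi\le C$ while its length is at least 3, and $\varphi\gtrsim e^{(1-\varepsilon)\beta_in}$ when its length is 2.*
3. *Suppose corridor $i$ is closed to $X$ and one adjacent clique contains an $X$. With probability $\gtrsim e^{-\beta_in}$, the other adjacent clique contains an $X$ at some time before $n^2$.*

*Proof.* In parts 1 and 2 we have $p>q$. Take $\theta=(1-\varepsilon)\ln(p/q)$, with any fixed $\varepsilon\in(0,1)$ in part 1. Put $\psi=e^{\theta Z}$ and $\psi'=e^{\theta Z'}$. Eq. (8) gives $\mathcal L\psi\le-\eta\psi+C$, and likewise for $\psi'$.

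For part 1, stop when an end first retreats more than $h/4$. Since $\mathcal L\psi\le C$ and $\psi\ge1$, this happens by time $n^2$ with probability at most $Cn^2e^{-\theta h/4}=o(1)$. The expectation of $\psi$ at time $n^2$, restricted to the complementary event, is at most $e^{\theta L-\eta n^2}+C/\eta$. The same holds for $\psi'$. Thus, with probability $1-o(1)$, both ends of the run are then within $h$ of the ends of the corridor. Forcing fills the remainder.

For part 2, let $K=C/\eta$ and $\varphi=(\psi+K)(\psi'+K)$. No update changes both factors, so
$$\mathcal L\varphi\le(C-\eta\psi)(\psi'+K)+(C-\eta\psi')(\psi+K)\le2CK.$$
At length 2 we have $Z+Z'\ge L-3$, so $\varphi\ge e^{\theta(L-3)}$.

In part 3 we have $p<q$. Orient the corridor toward the target clique, which we may assume contains no $X$. Take the $X$ nearest to the target. If it is within distance $2h$, use forcing. Otherwise, force an $X$-run $[l,r]$ of length at least $h$ in the corridor, with no $X$ beyond it. Until $r$ reaches $L-3$ or the length falls to 2, the end $r$ is a random walk with forward rate $p$ and backward rate $q$.

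Consider the modified process in which these two rates are swapped, and let $t_1=2L/(q-p)$. By Kolmogorov's inequality, with probability $1-o(1)$,
$$r_t\ge r_0+(q-p)t-h/4$$
up to time $t_1$ or the stopping time just described.

The rates governing the left end have not changed, so Eq. (8) still holds for $Z'$. Take $\theta=n^{-1/2}$, for which $\Lambda(\theta)=(q-p)\theta+O(1/n)$. Then $e^{\theta Z'-\Lambda(\theta)t}+C(t_1-t)$ is a nonnegative supermartingale. Its maximal inequality gives
$$l_t\le l_0+(q-p)t+h/4$$
over the same period, except with probability $O(ne^{-\theta h/4})=o(1)$.

In the modified process, therefore, the run reaches $L-3$ by time $t_1$ with probability $1-o(1)$. The swap preserves the total jump rate. So on such a trajectory, the likelihood ratio of the original process to the modified one is $(p/q)^{L-3-r_0}\ge e^{-\beta_in}$. Forcing completes the crossing. ∎

#### 5.2.4 Survival

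We list the parts of the graph that protect $A$, and call them *refuges*. Each has a barrier $U$ and an access cost $\alpha$.

| Refuge | $U$ | $\alpha$ |
|---|---|---|
| hub | $\mu_0$ | $0$ |
| corridor of an arm open to $A$ | $\beta_i$ | $0$ |
| island of an arm open to $A$ | $\mu_i$ | $0$ |
| island of an arm closed to $A$, if $\mu_i>\beta_i$ | $\mu_i$ | $\beta_i$ |

Number the refuges $R_0,\dots,R_J$, with $R_0$ the hub and $\alpha_0\le\dots\le\alpha_J$. Then
$$H_A=\sum_{j=0}^J(U_j-\alpha_j),\qquad \alpha_j<\min(U_j,U_0), \tag{10}$$
where the inequality uses $s_i\le s_0$.

A clique is *high* if $k\ge k^*$ and *low* if $k\le h$. A corridor is *high* if it is all $A$, and *low* if it has no $A$-run of length at least 3. Combining forcing with Lemmas 3(2), 5(1) and 5(3) gives two facts.

- **(F1)** A refuge containing an $A$ becomes high within time $3n^2$ with probability $\gtrsim1$.
- **(F2)** If one of $R_0$ and $R_j$ contains an $A$, the other becomes high within time $3n^2$ with probability $\gtrsim e^{-\alpha_jn}$.

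The refuges do not evolve independently, but their barriers still add.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$. Let $W_j$ be deterministic time intervals, for $j$ in any set of refuges. The probability that each $R_j$ passes from high to low within $W_j$ is*
$$\lesssim\prod_j(1+|W_j|)\,e^{-(1-\varepsilon)U_jn}.$$

*Proof.* Let $\varphi_j$ be given by Lemma 3(1) or 5(2). Choose $\Gamma=e^{o(n)}$ to bound both $\mathcal L\varphi_j$ and the values of $\varphi_j$ at high states, as in those lemmas.

Define $Y_j=\Gamma(1+|W_j|)$ until $R_j$ is first high during $W_j$. From then on, let
$$Y_j=\varphi_j+\Gamma(\sup W_j-t).$$
For a corridor, we mark the run that fills it at that moment. Freeze $Y_j$ when $W_j$ ends, or earlier if the clique becomes low or the marked run shrinks to length 2.

Each $Y_j$ is a nonnegative supermartingale. An update changes at most one of them, and their jumps at deterministic times are downward. Hence their product is a supermartingale. On the event in question, each $Y_j$ ends at a value $\gtrsim e^{(1-\varepsilon)U_jn}$. Markov's inequality completes the proof. ∎

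**Proposition 7.** *Let $\delta>0$. There is $\eta>0$ such that, for large $n$ and any initial state with a high hub, $A$ is extinct by time $T=e^{(H_A-\delta)n}$ with probability at most $e^{-\eta n}$.*

*Proof.* We may assume $\delta<H_A$. By Eq. (10), we can choose $\varepsilon>0$ so that
$$\alpha_j+\varepsilon<(1-\varepsilon)\min(U_j,U_0)\ \text{ for all } j,\qquad \varepsilon\sum_j(U_j+2)<\delta.$$
Put $T_j=e^{(\alpha_j+\varepsilon)n}$ and $S_j=e^{\varepsilon n}T_j$. A refuge is *up* from any time at which it is high until it is next low. Otherwise it is *down*. A refuge that is up contains an $A$.

*Step 1: recovery.* Suppose the hub is high, and fix $j$. Wait for $R_j$ to be high, then for $R_{j-1}$, and so on down to $R_1$.

By Lemma 6, the hub stays up for time $JT_j$. Likewise each $R_i$ stays up for time $JT_i$ after its turn. The exceptions have exponentially small probability. While the hub is up, (F2) and repeated trials show that the wait for $R_i$ is at most $T_i$, apart from a negligible event. The waits after that of $R_i$ then total at most $JT_i$, because the access costs are ordered.

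So, with probability at least $1-e^{-\eta n}$, the refuges $R_0,\dots,R_j$ are all up at some moment within time $JT_j$.

Suppose instead that some $R_i$ with $i\le j$ merely contains an $A$. By (F1) it becomes high with probability $\gtrsim1$. By Lemma 6 and (F2), the hub then becomes high within time $T_i$ with probability $1-o(1)$. Thus $R_0,\dots,R_j$ are all up at some moment within time $(J+2)T_j$, with probability $\gtrsim1$.

*Step 2: a good event.* Apply repeated trials to the last conclusion and to (F1), and take a union bound over integer starting times. Outside a negligible event, the following hold in $[0,T]$.

- **(a)** For each $j$, there is no interval of length $S_j$ throughout which some, but not all, of $R_0,\dots,R_j$ are up.
- **(b)** No refuge stays up for time $T_0$ without being high.

*Step 3: the refuges must go down at nearly the same time.* Assume (a). Consider an interval in $[0,T]$ that starts with $R_0,\dots,R_j$ all up and ends with them all down. We claim that it contains times $t_0,\dots,t_j$ such that $R_i$ goes down at $t_i$ and $|t_i-t_0|\le2S_i$.

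This is clear for $j=0$. For $j\ge1$, property (a) lets us shrink the interval to length at most $2S_j$ while keeping the conditions at its ends. The shorter interval contains a time $t_j$ at which $R_j$ goes down. By induction it also contains suitable $t_0,\dots,t_{j-1}$. This proves the claim.

*Step 4: conclusion.* By Step 1, all refuges are up at some common time, except with exponentially small probability. Suppose this occurs, (a) and (b) hold, and $A$ is extinct by time $T$. Apply Step 3 with $j=J$, and let $t=\lfloor t_0\rfloor$. By (b), every $R_j$ passes from high to low within $[t-4S_j,t+4S_j]\cap[0,\infty)$.

Lemma 6 and a union bound over the integers $t\le T$ show that this has probability
$$\lesssim T\prod_{j=0}^JS_je^{-(1-\varepsilon)U_jn}=\exp\Big(-\Big[\delta-\varepsilon\sum_j(U_j+2)\Big]n\Big).$$
The bracket is positive by the choice of $\varepsilon$. ∎

#### 5.2.5 Absorption

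An *isolated arm* is an arm evolving with the hub held at all $B$. Construct the full process and the isolated arms from the same update clocks and random choices. The isolated arms are independent, and they agree with the full process for as long as the hub is all $B$.

**Lemma 8.** *Consider isolated arm $i$.*

1. *Suppose the arm is closed to $A$. From any state, it becomes all $B$ within time $3n^2$ with probability $\gtrsim e^{-\mu_in}$. If corridor vertices $1,2,3$ are initially $B$, we may also require that they stay so.*
2. *Suppose corridor vertices $1,\dots,h$ are initially $B$. Consider the event that the arm becomes all $B$ while vertex 1 stays $B$. Its probability is $\gtrsim e^{-(\mu_i+\beta_i)n}$ if the arm is open to $A$, and $\gtrsim e^{-(\mu_i-\beta_i)_+n}$ if it is closed to $A$.*

*Proof.* We follow the $B$-run $[1,r]$. Its left end cannot move while $r\ge2$.

For part 1, force $r\ge h$ and fill the corridor by Lemma 5(1). Then force one $B$ into the island and apply Lemma 3(3). During this last stage the final corridor vertex is not updated, so the corridor stays all $B$.

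For part 2 there are two cases.

*Case 1: arm open to $A$.* Take $\theta=|\tau_{i,w}|$, so that $\Lambda(-\theta)=0$ for the $B$-run. By Eq. (9), $e^{-\theta Z}\le1$ is a submartingale while $3\le r\le L-4$. Therefore $r$ exceeds $L-4$ before falling to 2 with probability at least
$$e^{-\theta(L-h)}-e^{-\theta(L-3)}\gtrsim e^{-\beta_in}.$$
Force $B$ into the rest of the corridor and into the island, and apply Lemma 3(3).

*Case 2: arm closed to $A$.* For small $\varepsilon>0$, take $\theta=(1-\varepsilon)|\tau_{i,w}|$ and $T=e^{(1-2\varepsilon)\beta_in}$. Eq. (8) gives $\mathcal Le^{\theta Z}\le C$. So $r$ falls to 2 by time $T$ with probability at most
$$(e^{\theta(L-h)}+CT)\,e^{-\theta(L-3)}\le1/4.$$

Call it a success if the arm becomes all $B$ before $r$ falls to 2. If success by time $T$ has probability at least $1/4$, we are done. Otherwise, divide $[0,T]$ into blocks of length $3n^2$. At the start of each block, with probability at least $1/2$, neither outcome has occurred. By part 1, success first occurs in that block with probability $\gtrsim e^{-\mu_in}$. Summing over blocks gives a probability $\gtrsim Te^{-\mu_in}$. As $\varepsilon$ is arbitrary, the bound follows. ∎

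**Proposition 9.** *From any state in which the hub has $k\le k^*$, the expected time to absorption is $\lesssim e^{H_An}$.*

*Proof.* Throughout, $k$ refers to the hub.

*Step 1: returning to $k^*$.* We claim that, from $k<k^*$, the expected time until $k=k^*$ or absorption is $\lesssim e^{\mu_0n}$.

Suppose the hub is all $B$, and choose an arm containing an $A$. Apply (F2) if the arm is open to $A$, and Lemma 8(1) if it is closed. Within time $3n^2$, with probability $\gtrsim e^{-\mu_0n}$, either the hub acquires an $A$ or this arm becomes all $B$. An all-$B$ arm stays so until the hub acquires an $A$.

The expected wait for an $A$ in the hub, or for absorption, is therefore $\lesssim e^{\mu_0n}$. Whenever the hub contains an $A$, Lemma 3(2) gives a chance $\gtrsim1$ of reaching $k^*$ within time $n$. This proves the claim.

*Step 2: cycles are short on average.* A *cycle* starts at $k=k^*$. It ends at absorption, or at the first moment with $k=k^*$ after time $2n$ has elapsed.

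Let $t_1=e^{\varepsilon n}$. If the cycle has not ended by $t_1$, then $k$ stayed on one side of $k^*$ throughout $[2n,t_1]$. Suppose it stayed below. By Lemma 3(2) and repeated trials, the hub became low before $t_1$, apart from a negligible event. By Lemma 6, this has probability $\lesssim t_1e^{-(1-\varepsilon)\mu_0n}$.

By Step 1, this case adds $\lesssim e^{(1+\mu_0)\varepsilon n}$ to the expected length of the cycle. The case above $k^*$ is symmetric. Since $\varepsilon$ is arbitrary, the expected length of a cycle is $\lesssim1$.

*Step 3: the chance of absorption in one cycle.* By Lemma 3(3), the hub becomes all $B$ within time $n$ with probability $\gtrsim e^{-\mu_0n}$. Then force $B$ onto vertices $1,\dots,h$ of every corridor.

Suppose every isolated arm now realizes the event in Lemma 8(2). The hub then never has an $A$ neighbor, so the full process is absorbed without returning to $k^*$. By independence of the isolated arms and Eq. (6), a cycle ends in absorption with probability $\gtrsim e^{-H_An}$.

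The expected number of cycles is thus $\lesssim e^{H_An}$, and each has conditional expected length $\lesssim1$. Step 1 bounds the wait for the first cycle, since $\mu_0\le H_A$. ∎

*Proof of Theorem 2.* Suppose $H_A>H_B$, and let $T=e^{(H_A+H_B)n/2}$. Start from any state in which the hub has $k\ge k^*$.

By Proposition 9 with the types exchanged, and Markov's inequality, absorption occurs by time $T$ except with exponentially small probability. By Proposition 7, extinction of $A$ by time $T$ also has exponentially small probability. So $B$ becomes fixed with probability at most $e^{-\eta n}$.

This applies to every state with a single $B$, which gives the bound on $\rho_B$. A single $A$ is placed in the hub with probability bounded below. By Lemma 3(2), it then reaches $k^*$ with probability $\gtrsim1$. Hence $\rho_A\gtrsim1$. ∎

#### 5.2.6 Conditions for Success

We now let $w\to0$. Put $S=s_0+\dots+s_m$ and
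$$D=S\,\frac{a+b-c-d}{2}+\sum_{i=1}^m\ell_i\tau_i+\sum_{\tau_i>0}\min(s_iQ,\ \ell_i\tau_i)-\sum_{\tau_i<0}\min(s_iP,\ \ell_i|\tau_i|). \tag{11}$$

**Corollary 10.** *Consider an archipelago and a coexistence game with all $\tau_i\ne0$. In the $Nw$ limit, $\rho_A>\rho_B$ if $D>0$, and $\rho_A<\rho_B$ if $D<0$.*

*Proof.* Substitute Eqs. (4) and (5) into Eq. (6), and use $(x-y)_+=x-\min(x,y)$. This gives $H_A-H_B=wD+O(w^2)$. Now apply Theorem 2. ∎

For the two games of Section 4, Eq. (11) gives $D=1/12$ and $D=-3/20$. With more arms, the outcomes of many games can be controlled separately.

**Theorem 11.** *For every $r\ge1$ there are coexistence games $\mathcal G_1,\dots,\mathcal G_r$ with the following property. For each $E\subseteq\{1,\dots,r\}$, there is an unweighted archipelago with $2r$ arms on which, in the $Nw$ limit, $A$ is favored in $\mathcal G_j$ for $j\in E$ and $B$ is favored in $\mathcal G_j$ for $j\notin E$. The outcomes persist in a neighborhood of each game.*

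*Proof.* Take $s_0=12r^2$, with all $\ell_i=1$ and $\lambda_i=0$. Group the islands into $r$ pairs. Pair $j$ has sizes $(3j-1,3j+1)$ if $j\in E$, and $(3j,3j)$ otherwise. The total size $S>12r^2$ does not depend on $E$.

Any positive $P,Q$ and any real $\tau$ arise from a coexistence game. Indeed, Eq. (2) holds with
$$b-d=2\sqrt P(\sqrt P+\sqrt Q),\qquad c-a=2\sqrt Q(\sqrt P+\sqrt Q),$$
and $a-d$ is then determined by $4\tau=2(a-d)+(b-d)-(c-a)$.

Let $\Sigma_j=2\sum_{i=1}^r\min(3i,3j)$. Choose $\mathcal G_j$ with
$$\tau=-1,\qquad P=\frac1{3j},\qquad S(P-Q)=2r+\frac{\Sigma_j-1/2}{3j}.$$
The last expression is less than $4r$. Thus $P-Q<1/(3r)\le P$, so $Q>0$ as required.

For this game, Eq. (11) reads
$$D=S(P-Q)-2r-\frac1{3j}\sum_{i=1}^{2r}\min(s_i,3j).$$
Every pair other than pair $j$ has both sizes on the same side of $3j$, so its contribution does not depend on $E$. Pair $j$ contributes $6j-1$ if $j\in E$, and $6j$ otherwise. Hence $D=1/(6j)$ for $j\in E$, and $D=-1/(6j)$ otherwise. Corollary 10 and the continuity of $D$ complete the proof. ∎

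A *polynomial rule with $k$ coefficients* is a fixed Boolean combination $\Phi(\sigma_1,\dots,\sigma_k;a,b,c,d)$ of finitely many polynomial inequalities. Eq. (1) is such a rule with $k=1$. We say that $\Phi$ *describes* a graph sequence if some $\sigma\in\mathbb R^k$ has this property: for almost every game, $\Phi$ is true if $A$ is favored in the $Nw$ limit, and false if $B$ is.

**Corollary 12.** *No polynomial rule with finitely many coefficients describes all unweighted archipelagos.*

*Proof.* We use the following form of a theorem of Warren (1968), given by Goldberg and Jerrum (1995). For $M\ge k$, any $M$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(8e\Delta M/k)^k$ sign patterns in $\{-,0,+\}^M$.

Suppose $\Phi$ describes all unweighted archipelagos. Perturb the games of Theorem 11 to avoid the exceptional null sets of its $2^r$ archipelagos. Substituting these games into $\Phi$ gives $O(r)$ polynomials in $\sigma$ of bounded degree. So $\Phi$ produces $O(r^k)$ patterns of winners. Theorem 11 requires $2^r$ patterns, which is a contradiction for large $r$. ∎

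Finally, we consider games that Proposition 1 cannot tell apart. Fix $u=a-d$ and $v=b-c$. Up to adding a constant to all payoffs, the games with these differences form a line parametrized by $z=b+c-a-d$. They are coexistence games exactly when $z>|u+v|$.

**Theorem 13.** *Suppose $u(3u+v)<0$, and let $|u+v|<z_1<\dots<z_r$. These points divide $(|u+v|,\infty)$ into $r+1$ open intervals. There is an archipelago, with loops on some corridors, on which the strategy favored in the $Nw$ limit is constant on each interval and alternates between consecutive intervals. Either strategy may be chosen to win on the first interval.*

The hypothesis says that the strategy with the higher payoff against itself is disfavored on the cycle.

*Proof.* Exchanging types if necessary, assume $u<0<3u+v$. By Eq. (3), a corridor without loops has $\tau>0$. A corridor with a sufficiently large loop weight, which we now fix, has $\tau<0$.

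Let $\gamma=(u+v)/2$, which is positive. Then $P=Q+\gamma$, and $Q=(z-2\gamma)^2/(8z)$ increases from $0$ to $\infty$ on $z>2\gamma$. It suffices to show that $D$ can be any continuous function of $Q>0$ with finitely many linear pieces, the last one constant. Every such function can be written as
$$\kappa_0+\sum_j\kappa_j\min(Q,q_j),\qquad q_j>0.$$

If $\kappa_j>0$, add an arm without loops, with $s=\kappa_j$ and $\ell\tau=sq_j$. If $\kappa_j<0$, add an arm with loops, with $s=|\kappa_j|$ and $\ell|\tau|=s(q_j+\gamma)$. In either case, the arm contributes $\kappa_j\min(Q,q_j)$ plus a constant to Eq. (11).

It remains to adjust the constant. Take $s_0$ at least 1 and at least as large as every island size. An extra arm with loops, $s=1$ and $\ell|\tau|=\gamma$ contributes exactly $-\gamma$. Add enough of these to bring the constant below $\kappa_0$. Increasing $s_0$ raises the constant continuously, at rate $\gamma$, so it can be made equal to $\kappa_0$. Now apply Corollary 10. ∎

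## 6 Discussion

On a complete graph or a cycle, the order of limits generically has no effect on which strategy is favored. We have shown that joining cliques by paths destroys both this property and the linear form of the condition. The effect persists for arbitrarily small fixed $w$, and it holds on open sets of games. When $D\neq0$, the two fixation probabilities differ by a factor exponential in the population size.

Eq. (11) shows where linearity is lost. Its first two terms add up the local conditions of the cliques and corridors, and together they have the form of Eq. (1). The remaining terms compare two waiting times: the time for a type to die out on an island, and the time for it to cross a closed corridor. At any fixed $w>0$, both are exponential in $n$. An expansion in $w$ at fixed $n$ does not detect which exponent is smaller.

The closest earlier observation is that of Jeong et al. (2014). With three or more strategies on a cycle, they found that the abundance ranking in the $Nw$ limit is governed by conditions that are only piecewise linear. Each pairwise contest there still obeys Eq. (1). Wu et al. (2013) and McAvoy et al. (2021) showed that weak-selection predictions can fail as selection intensity increases in a population of fixed size. Our examples use two strategies and remain within weak selection. Cliques joined through intermediate vertices were studied to first order in $w$ by Fotouhi et al. (2018).

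Corollary 10 also answers part of the tractability question of Sample and Allen (2017). It gives a class of heterogeneous graphs on which the $Nw$ condition for generic coexistence games is an explicit sum over the arms. Corollary 12 shows that no polynomial rule can compress this class into a fixed number of coefficients.

Several cases remain open. We have not treated other classes of games, or the borderline cases $D=0$ and $\tau_i=0$. Our graphs have unbounded degree, and we do not know whether the same failure occurs at bounded degree or on regular graphs. Finally, Theorem 13 needs loops within our class, because $D$ is monotone in $z$ on an unweighted archipelago. Whether other unweighted graphs allow repeated reversals along such a line is a natural next question.
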